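# Your Self-Play Iterate Is a Truncated Expert: Transient Collapse under Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play finetuning can be viewed as adversarial imitation learning, and a mixed $\chi^2$ regularizer has been proposed to keep its reward bounded. Existing theory describes the limit of this procedure. We determine the policies it visits on the way, for exact updates and an arbitrary expert and reference. After an initial phase, the $\chi^2$ iterate is approximately the expert conditioned on a likelihood-ratio threshold, and the threshold obeys an explicit equation. Whenever the log-likelihood ratio is spread out, some iterate is nearly singular to both the reference and the expert. For language models with the same length distribution at scale $H$, responses shrink to $\Theta(\sqrt H)$ tokens before growing back, and we compute the scaling limit of this collapse. We also characterize the bounded rewards that never collapse. Constraining the $\chi^2$ reward to be nonnegative gives such a reward, with a near-optimal convergence rate on every instance.

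## 1 Introduction

Self-play finetuning trains a language model to separate expert responses from its own earlier responses (Chen et al., 2024). Li et al. (2026) interpret it as a game between a policy and a regularized reward player. They bound the duality gap of the averaged iterates, and they recommend a mixed $\chi^2$ regularizer because it makes the optimal reward bounded.

In practice self-play is stopped after a few rounds, so the intermediate policies matter. One might expect them to lie between the reference and the expert. In the sample generations of Li et al., however, the second and third iterates answer in a single sentence, while the base model and the expert each write a paragraph. One example proves nothing, but it suggests a question:

> *Which policies does bounded-reward self-play pass through, and can they lose a property that the reference and the expert share?*

A bounded reward can raise a log-probability only by a bounded amount per round. Expert responses that are very unlikely under the reference therefore stay out of reach for a long time. Meanwhile, the mass removed from the reference accumulates on the few expert responses already within reach. We make this mechanism precise in three steps.

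- We describe the $\chi^2$ trajectory in total variation for every expert and reference, and prove a collapse bound that is sharp including its logarithmic factor (Theorems 4.1 and 4.3).
- For language models, we show that a reward of order $\gamma$ shortens responses from $H$ to $\Theta(H^{\gamma/(1+\gamma)})$ tokens. For $\chi^2$ we find the limit of both the collapse and the recovery (Theorems 4.6 and 4.7).
- We prove that a bounded monotone reward avoids collapse exactly when it is flat on heavily overproduced responses, and we derive a repaired algorithm (Theorems 5.1 and 5.2).

## 2 Related Works

**Self-Play and Imitation Learning.** The mixed $\chi^2$ regularizer comes from LS-IQ (Al-Hafez et al., 2023), in the adversarial framework of Ho and Ermon (2016). Following Li et al. (2026), Liao et al. (2026) analyze fixed points and gradients of Rényi self-play objectives, and Zhou et al. (2026) prove fast rates for regularized adversarial imitation. These results do not identify the intermediate policies. For SPIN, the exact iterates are geometric mixtures of the reference and the expert (Chen et al., 2024).

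**Mirror Descent and Fisher–Rao Flows.** Our update is entropic mirror descent on an $f$-divergence, which discretizes a Fisher–Rao flow. For KL it gives the tempering path (Chopin et al., 2023), whose interior can be worse conditioned than its endpoints (Chehab et al., 2025). For general $f$, Carrillo et al. (2024) obtain exponential decay of the reverse $\chi^2$ divergence. That divergence is initially exponentially large in the response length, and we describe the period before such bounds become informative. The truncated expert that appears resembles the output of approximate rejection sampling (Block and Polyanskiy, 2023).

**Length Bias.** Length changes have been attributed to biased preference data (Park et al., 2024), to the sign of per-step rewards (Kostrikov et al., 2019), and to length normalization and clipping (Liu et al., 2026). None of these is present in our setting.

## 3 Preliminaries

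Fix a prompt $x$ and a countable response space $\mathcal Y$. Write $p=\pi^\star(\cdot|x)$ for the expert, $q_0=\pi^{\rm ref}(\cdot|x)$ for the reference, and $q_k$ for the policy after $k$ rounds.

**Assumption 3.1 (Unrestricted players).** Both $p$ and $q_0$ are positive on $\mathcal Y$. Each player optimizes its population objective over all rewards or all policies.

Realizability then holds, and the updates for different prompts decouple.

**$\chi^2$ self-play.** In Algorithm 1 of Li et al., the reward player maximizes
$$\mathbb E_pr-\mathbb E_{q_k}r-\tfrac\mu2\big(\mathbb E_pr^2+\mathbb E_{q_k}r^2\big),$$
where $\mu$ is their constant $c$. The maximizer is $r_k=\frac1\mu\frac{p-q_k}{p+q_k}$, and the policy player sets $q_{k+1}\propto q_ke^{r_k/\beta}$. Appendix A treats their additional Bregman term and their single-stage variant.

**Bounded rewards.** Shifting a reward does not affect the update, so we study
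$$q_{k+1}=q_k\,e^{aR(t_k)}/Z_k,\qquad t_k=p/q_k,\tag{1}$$
where $a>0$ is a step size and $Z_k$ normalizes. The $\chi^2$ reward corresponds to $R(t)=t/(1+t)$ and $a=2/(\mu\beta)$.

**Definition 3.2.** A function $R:[0,\infty)\to[0,1)$ is *admissible* if it is continuous and nondecreasing, $R(0)=0$, and $1-R(t)=O(t^{-\nu})$ as $t\to\infty$ for some $\nu>0$. It has *order* $\gamma>0$ if, in addition, $R(t)/t^\gamma$ is bounded above and away from zero on $(0,1]$.

The $\chi^2$ reward has order one.

**Notation.** Define
$$\ell=\log\frac p{q_0},\qquad F(s)=p(\ell\le s),\qquad \varepsilon=\sup_s\,p(s<\ell\le s+1),\qquad \Lambda=\varepsilon\log\frac e\varepsilon .$$
A small $\varepsilon$ means that the log-likelihood ratio is spread out, as is typical for a sum over many tokens. The *overlap* of two policies is $\omega(q,q')=\sum_y\min(q,q')=1-D_{\rm TV}(q,q')$. We also set
$$W_k=\prod_{j<k}Z_j^{-1},\qquad s_k=ak+\log W_k .$$
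Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $R$ and an upper bound $a_0$ on $a$.

## 4 A Truncation View of Self-Play

### 4.1 The Trajectory

**Theorem 4.1.** Consider $\chi^2$ self-play with $a\le a_0<8$, and let $x_k=\min\{1,\varepsilon/F(s_k)^2\}$. For every $p$, $q_0$ and $k$,
$$D_{\rm TV}\big(q_k,\ p(\cdot\mid\ell\le s_k)\big)\le Cx_k\log\frac e{x_k},$$
$$\Big|\,s_k+\int_0^{s_k}F(s)\,ds-ak\,\Big|\le C\Lambda^{1/3}ak .$$

**Remark 4.2.** Once $F(s_k)\gg\sqrt\varepsilon$, the policy is essentially the expert restricted to the responses that the reference covers best. The second inequality locates the threshold, so it gives the learning curve $D_{\rm TV}(q_k,p)\approx1-F(s_k)$. The value $8$ is the stability limit: the linearization of (1) at the expert has multiplier $1-a/4$.

### 4.2 Transient Collapse

When $\sqrt\varepsilon\ll F(s_k)\ll1$, the policy has left the reference but covers little of the expert. The same happens for rewards of every order.

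**Theorem 4.3.** Let $R$ have order $\gamma$. For every $p$ and $q_0$ there is a round $K$ such that
$$\omega(q_K,p)\le C\Lambda^{1/(1+\gamma)},\qquad \omega(q_K,q_0)\le C\Lambda^{\gamma/(1+\gamma)} .$$
This remains true if each $t_k$ in (1) is replaced by any function within a factor $E\ge1$ of $p/q_k$, with $C$ depending also on $E$.

**Remark 4.4.** For $\chi^2$, both overlaps are $O(\sqrt\Lambda)$. The constants are uniform as $a\to0$, so a smaller step only delays the collapse. Variable lengths are not needed. If responses consist of exactly $H$ i.i.d. tokens from two distinct positive laws on a finite alphabet, the Berry–Esseen theorem gives $\varepsilon=O(H^{-1/2})$.

### 4.3 A Length Analysis

We now give the expert and the reference identical length distributions, so that the data carry no preference about length.

**Assumption 4.5.** Let $P,Q$ be fixed laws on infinite token sequences that give every prefix positive probability. Let $\ell_n=\log\big(P(y_{1:n})/Q(y_{1:n})\big)$.

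1. $\ell_n/n\to\kappa\in(0,\infty)$ in $P$-probability.
2. Given any prefix, the conditional laws $P',Q'$ of the next $n$ tokens satisfy $\sum\sqrt{P'Q'}\le C_0\rho^n$, for fixed $C_0$ and $\rho<1$.
3. Both policies draw a length with $\Pr(|y|\le n)=G(n/H)$, where $G$ is a Lipschitz distribution function with $G(x)/x\to1$ as $x\downarrow0$. Independently, the expert draws its tokens from $P$ and the reference from $Q$.

The first two conditions hold for positive finite Markov chains with different transition matrices. Geometric lengths correspond to $G(x)=1-e^{-x}$. In this subsection $a$ is fixed, $H\to\infty$, $k$ may depend on $H$, and constants may also depend on $a,P,Q,G$.

**Theorem 4.6.** Under Assumption 4.5, let $R$ have order $\gamma$ and put $T=H^{\gamma/(1+\gamma)}$.

1. If $k/T\to0$, then $D_{\rm TV}(q_k,q_0)\to0$.
2. If $k/T\to\infty$, then $q_k(|y|\le Ck)\to1$.
3. If $n/T\to0$, then $\sup_kq_k(|y|\le n)\to0$.

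Thus $T$ is both the time scale of the collapse and the shortest length scale reached. For $\chi^2$ the limit is explicit.

**Theorem 4.7.** Under Assumption 4.5, consider $\chi^2$ self-play.

1. *(Collapse.)* If $ak/\sqrt{\kappa H}\to\tau<\infty$, then with $\sigma(y)=|y|\sqrt{\kappa/H}$,
$$\sum_y\bigg|\,q_k(y)-e^{-\tau^2/2}\Big(q_0(y)+\sqrt{\kappa H}\,p(y)\int_{\min(\sigma(y),\tau)}^{\tau}e^{x^2/2}\,dx\Big)\bigg|\to0 .$$
2. *(Recovery.)* If $a<8$, $k/\sqrt H\to\infty$ and $k=O(H)$, then
$$D_{\rm TV}\big(q_k,\ p(\cdot\mid|y|\le\lambda H)\big)\to0,\qquad\text{where}\quad\lambda+\int_0^\lambda G=\frac{ak}{\kappa H}.$$
3. *(Sharpness.)* For large $H$ and every $k$, $\ \omega(q_k,p)+\omega(q_k,q_0)\ge c\sqrt\Lambda$.

**Remark 4.8.** The weight of the reference decays like a Gaussian in $\tau$. It is replaced by expert responses of length at most $\tau\sqrt{H/\kappa}$, a scale that depends on neither $\mu$ nor $\beta$. Averaging does not help: for $\sqrt H\ll K\ll H$, Theorem 4.6 shows that the average of the first $K$ iterates also concentrates on lengths $O(K)$. This is consistent with eventual convergence, since the distance to the expert is nearly maximal from the start.

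| Reward | Shape | Shortest length scale |
|---|---|---|
| SPIN with $\beta>1$ | $\log t$ (unbounded) | $\Theta(1)$ |
| Order $\gamma$ | e.g. $t^\gamma/(1+t^\gamma)$ | $\Theta(H^{\gamma/(1+\gamma)})$ |
| Mixed $\chi^2$ | $t/(1+t)$ | $\Theta(\sqrt H)$ |
| Total variation | $\mathbf 1\{t>1\}$ | $\Theta(H)$ |
| Nonnegative $\chi^2$ | $(t-1)_+/(t+1)$ | $\Theta(H)$ |

**Table 1: Length along the trajectory.** The first row is derived in Appendix A.3. The last two follow from Section 5.

## 5 Nonnegative $\chi^2$ Self-Play

The $\chi^2$ reward prefers a response overproduced a hundredfold to one overproduced a millionfold. This small preference drives the accumulation, and removing it is necessary and sufficient.

**Theorem 5.1.** Fix $a>0$ and a continuous nondecreasing $R:[0,\infty)\to[0,1]$ with $R(0)=0$. The following are equivalent.

1. $R$ vanishes on $[0,t_0]$ for some $t_0>0$.
2. There is a $C$ such that $q_k\le\max(q_0,Cp)$ pointwise for all $\mathcal Y,p,q_0,k$.
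3. The infimum of $\omega(q_k,p)+\omega(q_k,q_0)$ over all $\mathcal Y,p,q_0,k$ is positive.

The implication from 1 to 2 does not require continuity.

A simple way to meet the first condition is to maximize the same $\chi^2$ objective subject to $r\ge0$.

> **Algorithm 1: Nonnegative $\chi^2$ Self-Play**
>
> For $k=0,1,\dots$:
> 1. Set $r_k=\frac1\mu\,\frac{(p-q_k)_+}{p+q_k}$, the maximizer over nonnegative rewards.
> 2. Set $q_{k+1}\propto q_k\,e^{r_k/\beta}$.

**Theorem 5.2.** Let $a=1/(\mu\beta)\le2$. For every $p$, $q_0$ and $k\ge1$, Algorithm 1 satisfies $q_k\le\max(q_0,p)$ pointwise and
$$D_{\rm TV}(q_k,p)\le p(\ell>cak)+\frac C{ak}\le C'\,\frac{1+D_{\rm KL}(p\|q_0)}{ak},$$
with absolute constants. Conversely, any method that multiplies the policy by factors in $[1,e^a]$ and renormalizes has $D_{\rm TV}(q_k,p)\ge\frac12\,p(\ell>ak+1)$.

**Remark 5.3.** Every set of responses $S$ satisfies $q_k(S)\le q_0(S)+p(S)$. A behavior that is rare under both endpoints therefore stays rare in every round. On each instance, the rate is optimal for this reward range up to a constant factor in time and the additive term $C/(ak)$.

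## 6 Conclusion

Exact $\chi^2$ self-play learns the expert in order of likelihood ratio. When that ratio is spread out, it forgets the reference long before it has learned most of the expert. For language models this produces a collapse to length $\Theta(\sqrt H)$ followed by a slow recovery. The behavior of the reward on overproduced responses sets the depth of the collapse, and a floor on the reward removes it.

## Limitations

The results concern population updates, unrestricted policies and sequence-level rewards. Parameter sharing and sampling noise may change the trajectory. We report no experiments, and we do not claim that this mechanism caused the example in the introduction. Theorem 4.3 covers the Bregman term and misestimated ratios, whereas the other theorems use the exact update (1). The repair is proved for the two-stage algorithm.

## A Discussion

### A.1 The Bregman Term

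Li et al. also penalize changes in the reward. Take the penalty $\frac\zeta2\sum_y(p+q_k)(r-r_{k-1})^2$, with $r_{-1}=0$. Then
$$(\mu+\zeta)\,r_k=\frac{p-q_k}{p+q_k}+\zeta r_{k-1},\qquad |r_k|\le\frac1\mu .$$
Define $\hat q_k\propto q_k\exp\big(\zeta r_{k-1}/(\mu\beta)\big)$. Substitution gives $\hat q_0=q_0$ and $\hat q_{k+1}\propto\hat q_k\,e^{aR(p/q_k)}$. Moreover, $\hat q_k$ is within a factor $E=e^{a\zeta/\mu}$ of $q_k$. Theorem 4.3 therefore applies to $\hat q_k$, and it transfers to $q_k$ with an extra factor $E$.

### A.2 The Single-Stage Objective

The practical algorithm of Li et al. drops the partition function. With balanced sampling, completing the square shows that its population loss is an increasing affine function of
$$\sum_y(p+q_k)\Big(\log\frac q{q_k}-\eta\,\frac{p-q_k}{p+q_k}\Big)^2,\qquad\eta=\frac{\beta}{\mu(\beta^2+\zeta/2)}.$$
Their reported hyperparameters give $\eta\approx0.998$.

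To idealize the supply of negligibly rare strings, adjoin to $\mathcal Y$ uncountably many responses of probability zero under $p$ and $q_0$. Minimize over all discrete distributions $q$, with the sum taken where $p+q_k>0$. The result is a population form of likelihood displacement (Razin et al., 2025).

**Proposition A.1.** If $\eta\le1$, every sequence of exact minimizers has $q_K(\mathcal Y)\le C\Lambda$ at $K=\lceil(4/\eta)\log(1/\varepsilon)\rceil$.

*Proof.* Let $f(t)=\exp\big(\eta\frac{t-1}{t+1}\big)$. Its second derivative has the sign of $\eta-1-t$, so $f$ is concave and $\sum_{q_k>0}q_kf(p/q_k)\le f(1)=1$. Zero loss is thus attained by placing the remaining mass on an unused null response. Hence every minimizer equals $q_kf(p/q_k)$ on $\mathcal Y$.

Put $v=q_k/p$ on $\mathcal Y$, so the next ratio is $v'=vf(1/v)$. If $v\le1$, then $v'\le1$, because $\log t\ge2\frac{t-1}{t+1}$ for $t\ge1$. If $v>1$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $v'-1\le(1-\eta/4)(v-1)$. Since also $f\le e^\eta$,
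$$q_K\le\min(p,e^{\eta K}q_0)+(1-\eta/4)^Kq_0\quad\text{on }\mathcal Y.$$
By Lemma B.1 below, the right side sums to at most $2\Lambda+(\eta K+4)\varepsilon\le C\Lambda$. ∎

### A.3 SPIN

An exact round of logistic SPIN gives $q_1\propto p^\theta q_0^{1-\theta}$ with $\theta=1/\beta$ (Chen et al., 2024, Theorem 5.4). Let $\beta>1$ and adopt Assumption 4.5. By Hölder's inequality, the unnormalized mass of length $n$ is at most $(C/H)(C_0\rho^n)^{2\min(\theta,1-\theta)}$. The mass of length one is at least $c/H$. The mean length under $q_1$ is therefore $O(1)$.

## B Key Lemmas

In this appendix $t_k$ may be any function within a factor $E$ of $p/q_k$, and constants may depend on $E$. Since $Z_k\ge1$, the sequence $W_k$ is nonincreasing. Since $R\ge0$, we have $q_k\ge W_kq_0$.

**Lemma B.1.** For $h\ge0$ and all $s$,
$$F(s+h)-F(s)\le(h+1)\varepsilon,\qquad \mathbb E_p[e^{s-\ell};\,\ell>s]\le2\varepsilon,\qquad F(0)\le2\Lambda .$$
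In particular, $\sum_y\min(p,e^sq_0)\le F(s)+2\varepsilon$ and $\omega(p,q_0)\le4\Lambda$.

*Proof.* The first two bounds follow by splitting into unit intervals. For the third, use $p(\ell\le-L)\le e^{-L}$ with $L=\lceil\log(1/\varepsilon)\rceil$. This gives $F(0)\le(L+1)\varepsilon\le2\Lambda$. ∎

**Lemma B.2 (Moving threshold).** If $R$ is admissible, then $ca\le s_{k+1}-s_k\le a$ and
$$c\min(1,e^{s_k-\ell})\le q_k/p\le e^{s_k-\ell}.$$
Consequently, $q_k(\ell>s_k)\le2\varepsilon$ and $cF(s_k)\le\omega(q_k,p)\le F(s_k)+2\varepsilon$.

*Proof.* Markov's inequality gives $q_k(p/q_k\ge2)\le\frac12$. Hence
$$1\le Z_k\le\tfrac12\big(e^{aR(2E)}+e^a\big)\le e^{(1-2g)a}$$
for a constant $g>0$. This bounds $s_{k+1}-s_k=a-\log Z_k$.

Let $u_k=\log(q_k/p)$. Iterating (1) gives
$$u_k=s_k-\ell-a\sum_{j<k}\big(1-R(t_j)\big),\tag{2}$$
which proves the upper bound.

For the lower bound, choose $t_*\ge1$ with $R(t_*)\ge1-g$, and put $u_*=-\log(Et_*)$. If $u_j\le u_*$, then $u_{j+1}\ge u_j+ga$. In all cases $u_{j+1}\ge u_j-a$. So the half-line $[u_*-a,\infty)$ is never left once entered.

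If $u_k$ lies in this half-line, the lower bound holds. Otherwise $u_j\le u_*-(k-j)ga$ for all $j<k$, so $t_j\ge e^{(k-j)ga}$. The term subtracted in (2) is then at most $Ca\sum_{i\ge1}e^{-\nu gai}\le C$. The consequences follow from Lemma B.1. ∎

**Lemma B.3 (Accumulation).** Let $R$ have order $\gamma$. Put $v_k=(q_k/p)^\gamma$ and $h_k=v_k(e^{\gamma aR(t_k)}-1)$. Then $ca\min(1,v_k)\le h_k\le Ca\min(1,v_k)$, and for $k\ge m$,
$$v_k=\Big(\frac{W_k}{W_m}\Big)^\gamma v_m+\sum_{j=m}^{k-1}\Big(\frac{W_k}{W_j}\Big)^\gamma h_j.\tag{3}$$
If $F(s_m)\ge\delta>0$, then for $k\ge j\ge m$,
$$\frac{W_k}{W_j}\le2e^{-ca\delta^\gamma(k-j)},\qquad v_k\le\Big(\frac{W_k}{W_m}\Big)^\gamma v_m+C\delta^{-\gamma}.\tag{4}$$
If $\gamma=1$, then for all $k$,
$$Z_k-1=\mathbb E_ph_k\le Ca\big(F(s_k)+2\varepsilon\big).\tag{5}$$

*Proof.* The bounds on $h_k$ hold because $R(t)$ is comparable to $\min(1,t^\gamma)$ and $t_k^\gamma$ is comparable to $1/v_k$. Iterating $v_{j+1}=(v_j+h_j)/Z_j^\gamma$ gives (3).

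On $\{\ell\le s_m\}$, Lemma B.2 gives $h_i\ge ca$ for all $i\ge m$. Applying (3) from round $j$, we get $v_k\ge ca(k-j)(W_k/W_j)^\gamma$ on this set. Since $q_k$ has total mass one,
$$1\ge\delta\,\big(ca(k-j)\big)^{1/\gamma}\,W_k/W_j .$$
Thus, after round $m$, $W$ at least halves in every block of $\lceil C/(a\delta^\gamma)\rceil$ rounds. This is the first bound in (4). Inserting it and $h_j\le Ca$ into (3) gives the second.

For $\gamma=1$, the equality in (5) is the definition of $Z_k$. The inequality follows from $\mathbb E_p\min(1,v_k)=\omega(q_k,p)$ and Lemma B.2. ∎

## C Proof of Theorem 4.1

**Choice of a window.** Put $\delta=F(s_k)$, $x=\varepsilon/\delta^2$ and $\xi=x\log(1/x)$. We fix a large constant $A\ge1$ below. We may assume that $x$ is smaller than a constant depending on $A$, since otherwise the first claim is trivial. Let
$$M=\Big\lceil\frac{A\log(1/x)}{a\delta}\Big\rceil .$$
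Then $(2aM+1)\varepsilon\le CA\delta\xi\le\delta/4$. Also $F(0)\le2\Lambda\le4\sqrt\varepsilon=4\delta\sqrt x\le\delta/4$.

Since $s_k\le ak$, Lemma B.1 forces $k\ge2M$. With $m=k-2M$, the same lemma gives
$$p(s_m<\ell\le s_k)\le CA\delta\xi,\qquad F(s_m)\ge\delta/2 .$$

**Bounds on the ratio.** Let $k-M\le j\le k$. For large $A$, (4) gives $W_j/W_m\le2x^{cA}\le x$, and hence
$$v_j\le xv_m+C/\delta.\tag{6}$$
By (5), $Z_i\le1+Ca\delta$ for $i\le k$. On $\{\ell\le s_m\}$, identity (3) and $a\delta M\ge1$ therefore give
$$v_j\ge ca\sum_{i=1}^M(1+Ca\delta)^{-i}\ge c/\delta .$$
On the set $U=\{\ell\le s_m,\ xv_m\le1/\delta\}$ we thus have $c/\delta\le v_j\le C/\delta$. These constants do not depend on $A$.

**Contraction.** The log-ratio $u_j=\log v_j$ evolves by
$$u_{j+1}=u_j+\frac a{1+e^{u_j}}-\log Z_j .$$
The last term is common to all responses. The rest has derivative $1-av/(1+v)^2$ at $u=\log v$. For $v\in[c/\delta,C/\delta]$, this derivative lies in $[1-a_0/4,\ 1-ca\delta]$. Since $a_0<8$, its absolute value is at most $1-ca\delta$ after decreasing $c$.

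The oscillation of $u_{k-M}$ on $U$ is at most $C$. For large $A$, the oscillation of $u_k$ on $U$ is therefore at most $Ce^{-ca\delta M}\le Cx$. It follows that
$$D_{\rm TV}\big(q_k(\cdot\mid U),\,p(\cdot\mid U)\big)\le Cx .$$

**The remaining mass.** Now $A$ is fixed. Let $V=\{\ell\le s_k\}\setminus U$. Since $\mathbb E_pv_m=1$, Markov's inequality gives $p(V)\le x\delta+p(s_m<\ell\le s_k)\le C\delta\xi$. By (6) and Lemma B.2,
$$q_k(U^c)\le x+Cp(V)/\delta+2\varepsilon\le C\xi .$$
The triangle inequality bounds the distance in the theorem by $q_k(U^c)+Cx+p(V)/\delta\le C\xi$.

**The threshold equation.** Fix any round $j$ and now write $\delta=F(s_j)$. We claim that
$$|\log Z_j-aR(\delta)|\le Ca\Lambda^{1/3}.$$
If $\delta\le\Lambda^{1/3}$, both terms are at most $Ca\Lambda^{1/3}$, by (5) and $R(\delta)\le\delta$.

Otherwise, the first part gives $D_{\rm TV}\big(q_j,p(\cdot\mid\ell\le s_j)\big)\le C\Lambda/\delta^2\le C\Lambda^{1/3}$. The function $q\mapsto q(e^{aR(p/q)}-1)$, extended by zero at $q=0$, is $Ca$-Lipschitz because $tR'(t)$ is bounded. Its sum over responses equals $Z_j-1$ at $q_j$, and equals $e^{aR(\delta)}-1$ at the truncated expert. This proves the claim.

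Consequently $s_{j+1}-s_j=a/(1+\delta)+O(a\Lambda^{1/3})$. On $[s_j,s_{j+1}]$ we have $F=\delta+O(\varepsilon)$, so
$$\int_{s_j}^{s_{j+1}}(1+F)=a+O(a\Lambda^{1/3}).$$
Summing over $j<k$ completes the proof. ∎

## D Proof of Theorem 4.3

Let $\delta=A\Lambda^{1/(1+\gamma)}$ for a large constant $A\ge3$. If $\delta\ge1$, the result is trivial.

Otherwise let $m$ be the first round with $F(s_m)\ge\delta$. It exists because $s_k\to\infty$, and $m\ge1$ because $F(0)\le2\Lambda<\delta$. Set $K=m+\lceil\delta/(a\varepsilon)\rceil$.

We have $s_K-s_{m-1}\le\delta/\varepsilon+2a$. Lemmas B.1 and B.2 give
$$\omega(q_K,p)\le F(s_K)+2\varepsilon\le C\delta .$$
By (4), for large $A$,
$$W_K/W_m\le2e^{-c\delta^{1+\gamma}/\varepsilon}=2(\varepsilon/e)^{cA^{1+\gamma}}\le\varepsilon .$$
The second part of (4) then gives $q_K\le C(\varepsilon q_m+p/\delta)$. Therefore
$$\omega(q_K,q_0)\le C\varepsilon+C\,\omega(p,q_0)/\delta\le C\Lambda/\delta\le C\Lambda^{\gamma/(1+\gamma)}.\qquad∎$$

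## E Proofs of Theorems 4.6 and 4.7

### E.1 Supporting Lemma

**Lemma E.1.** Under Assumption 4.5, the following hold uniformly in large $H$.

1. $p(\ell\le s,\ |y|>n)\le Ce^{s/2}\rho^n$.
2. $\varepsilon\le C/H$, and $F(s)\le C(1+s)/H$ for $s\ge0$.
3. $p\big(\{\ell\le s\}\,\triangle\,\{\kappa|y|\le s\}\big)=o(s)/H$ as $s\to\infty$. Hence $F(s)=G\big(s/(\kappa H)\big)+o(s)/H$, and $F(s)\ge c\min(1,s/H)$ for large $s$.

*Proof.* Markov's inequality gives $P(\ell_n\le s)\le e^{s/2}\mathbb E_Pe^{-\ell_n/2}\le C_0e^{s/2}\rho^n$. This proves part 1.

Every length has probability at most $C/H$, so summing over $n$ gives $F(0)\le C/H$. Next, condition on the prefix at the first visit of $\ell_n$ to $(s,s+1]$. The same Markov bound shows that the expected number of visits is at most $1+\sum_nC_0e^{1/2}\rho^n$. Hence $\varepsilon\le C/H$, and Lemma B.1 completes part 2.

For part 3, it suffices to show that $\sum_nP(\mathbf 1\{\ell_n\le s\}\ne\mathbf 1\{\kappa n\le s\})=o(s)$. Fix a large $A$ and a small $\theta>0$.

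- Indices $n>As$ contribute $O(1)$, by the Markov bound.
- Indices with $n\le\theta s$ or $|\kappa n-s|\le\theta s$ contribute $O(\theta s+1)$.
- For each of the at most $As$ other indices, a mismatch requires $|\ell_n-\kappa n|\ge\theta n/A$. Since $n>\theta s$, this has probability $o(1)$ uniformly.

Let $s\to\infty$ and then $\theta\to0$. ∎

### E.2 Proof of Theorem 4.6

Identity (3) gives $v_k\le W_k^\gamma v_0+Ck$. Hence, for every $\theta>0$,
$$q_k\le(1+\theta)W_kq_0+C_\theta k^{1/\gamma}p.\tag{7}$$

*Part 1.* Sum (7) over $\{\ell\le s_k\}$, and use $q_k(\ell>s_k)\le2\varepsilon$. This gives
$$1\le(1+\theta)W_k+C_\theta k^{1/\gamma}(1+k)/H+2\varepsilon .$$
The last two terms vanish when $k/T\to0$. Since $\theta$ is arbitrary, $W_k\to1$. The claim follows from $q_k\ge W_kq_0$.

*Part 2.* Let $m=\lfloor\min(k,H)/2\rfloor$, so that $F(s_m)\ge cm/H$. By (4),
$$W_k\le W_{2m}/W_m\le2\exp(-cm^{1+\gamma}/H^\gamma)\to0 .$$
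Choose $A$ with $e^{a/2}\rho^A<1$. By (7) and Lemma E.1,
$$q_k(|y|>Ak)\le2W_k+Ck^{1/\gamma}e^{ak/2}\rho^{Ak}+2\varepsilon\to0 .$$

*Part 3.* Let $m=\lceil T\rceil$, and note that $T^{1/\gamma}=H/T$. For $k\le m$, (7) gives $q_k\le Cq_0+C(H/T)p$. Bound (4) with $\delta=cT/H$ extends this to all $k\ge m$. Both $p$ and $q_0$ give $\{|y|\le n\}$ mass at most $Cn/H$. Thus $q_k(|y|\le n)\le Cn/T$. ∎

### E.3 Proof of Theorem 4.7

Here $\gamma=1$. By (5) and Lemma E.1,
$$\mathbb E_ph_j=Z_j-1\le C(1+j)/H,\qquad W_k\ge e^{-C(1+k)^2/H}.\tag{8}$$

*Part 1.* Put $N=\sqrt{\kappa H}/a$, so that $k/N\to\tau$. Constants may depend on $\tau$. By (8), $W_j\ge c$ and $s_j=aj-O(1)$ for $j\le k$. We claim that, uniformly in $j\le k$,
$$\mathbb E_p\big|h_j-a\mathbf 1\{\sigma\le j/N\}\big|=o(1/N).\tag{9}$$
Note that $\sigma\le j/N$ is equivalent to $\kappa|y|\le aj$.

Let $M=\lceil\sqrt N\rceil$. For $j\le2M$, both terms in (9) have mean $O(M/H)=o(1/N)$. For $j>2M$, consider three regions.

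- The set $\{\ell\le s_{j-M}\}$ has mass $O(1/N)$. On it, (3) gives $v_j\ge cM$, so $h_j=v_j(e^{a/(1+v_j)}-1)=a+o(1)$.
- The set $\{s_{j-M}<\ell\le aj\}$ has mass $O(M/H)$, and $h_j$ is bounded.
- On the rest, $\mathbb E_p[h_j;\,\ell>aj]\le Cq_j(\ell>s_j)=O(1/H)$.

Thus $\mathbb E_p|h_j-a\mathbf 1\{\ell\le aj\}|=o(1/N)$. Part 3 of Lemma E.1 now gives (9).

By (9) and $G(x)\sim x$, we have $Z_j-1=j/N^2+o(1/N)$. Hence $W_j=e^{-j^2/(2N^2)}(1+o(1))$ uniformly. Identity (3) reads
$$q_k=W_kq_0+p\sum_{j<k}\frac{W_k}{W_j}h_j .$$
By (9), replacing each $h_j$ by $a\mathbf 1\{\sigma\le j/N\}$ changes the right side by $o(1)$ in $\ell^1$. The resulting sum is a Riemann sum equal to
$$aN\,e^{-\tau^2/2}\int_{\min(\sigma,\tau)}^\tau e^{x^2/2}dx+o(N),$$
uniformly in $\sigma$. For large $H$ the error vanishes outside $\{\sigma\le\tau+1\}$, a set of $p$-mass $O(1/N)$. This proves part 1.

*Part 2.* We have $ck\le s_k\le ak$ and $F(s_k)\ge ck/H$. Hence $x_k\le CH/k^2\to0$, and also $\Lambda\to0$. By Theorem 4.1, $q_k$ is within $o(1)$ of $p(\cdot\mid\ell\le s_k)$. The same theorem and Lemma E.1 give
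$$s_k+\kappa H\int_0^{s_k/(\kappa H)}G=ak+o(k).$$
The map $\lambda\mapsto\lambda+\int_0^\lambda G$ has slope between $1$ and $2$, so $s_k=\kappa H\lambda+o(k)$. The events $\{\ell\le s_k\}$ and $\{|y|\le\lambda H\}$ therefore differ by $p$-mass $o(k/H)=o(F(s_k))$. Their conditional laws are thus within $o(1)$.

*Part 3.* If $k\le c\sqrt{H\log H}$ with $c$ small, (8) gives $\omega(q_k,q_0)\ge W_k\ge H^{-1/4}$. For larger $k$, Lemmas B.2 and E.1 give $\omega(q_k,p)\ge cF(s_k)\ge c\sqrt{(\log H)/H}$. Finally, $\Lambda\le C(\log H)/H$. ∎

## F Proofs of Theorems 5.1 and 5.2

### F.1 Proof of Theorem 5.1

*1 implies 2.* Where $t_k\le t_0$, we have $q_{k+1}\le q_k$. Elsewhere $q_{k+1}\le e^aq_k\le e^ap/t_0$. Induction gives the claim with $C=e^a/t_0$.

*2 implies 3.* Taking $C\ge1$, we have $q_k\le\min(q_k,q_0)+C\min(q_k,p)$. Summing gives $\omega(q_k,q_0)+\omega(q_k,p)\ge1/C$.

*3 implies 1.* Suppose that $R(t)>0$ for all $t>0$. For $\delta,\delta'\in(0,1/4)$, take three responses with
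$$p=(\delta',\ \delta,\ 1-\delta-\delta'),\qquad q_0=(1-\delta-\delta',\ \delta,\ \delta').$$
Let $\tilde q_k=q_k/W_k$. At the second response $t_k\ge\delta$, so $\tilde q_K(2)\ge\delta e^{aR(\delta)K}\ge1/\delta$ for some $K$ independent of $\delta'$.

For $k\le K$ we have $q_k(1)\ge e^{-aK}/2$. Hence
$$\tilde q_K(1)+\tilde q_K(3)\le\exp\big(aKR(2\delta'e^{aK})\big)+\delta'e^{aK}\le2$$
for small $\delta'$. Thus $q_K(2)\ge1-2\delta$, and each overlap is at most $3\delta$. Since $\delta$ is arbitrary, condition 3 fails. ∎

### F.2 Proof of Theorem 5.2

Algorithm 1 is update (1) with the admissible shape $R(t)=(t-1)_+/(t+1)$.

**Domination.** Where $q_k\ge p$, the multiplier is one. Where $q_k<p$, we have $q_ke^{aR(t_k)}\le p$, since $aR(t)\le\log t$ for $t\ge1$ and $a\le2$. As $Z_k\ge1$, it follows that
$$(q_{k+1}-p)_+\le(q_k-p)_+/Z_k .$$
This proves $q_k\le\max(q_0,p)$. It also shows that $d_k=D_{\rm TV}(q_k,p)$ satisfies $d_{k+1}\le d_k/Z_k$.

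**Rate.** The case $k=1$ is trivial. Let $m=\lfloor k/2\rfloor$ and $b=p(\ell>s_m)$. By Lemma B.2, $t_j\le C$ on $\{\ell\le s_m\}$ for $j\ge m$. Hence
$$Z_j-1\ge a\sum_yq_jR(t_j)\ge ca\sum_{\ell\le s_m}(p-q_j)_+\ge ca(d_j-b).$$
Suppose that $d_k>b$. Then $e_j=d_j-b$ is positive for $m\le j\le k$, and $e_{j+1}\le e_j/Z_j\le e_j/(1+cae_j)$ for $m\le j<k$. Therefore $1/e_k\ge ca(k-m)$.

In either case $d_k\le b+C/(ak)$, and $s_m\ge cak$ gives the first bound. Since $p(\ell<-x)\le e^{-x}$, we have $\mathbb E_p\ell_+\le D_{\rm KL}(p\|q_0)+1$. Markov's inequality gives the second bound.

**Lower bound.** Multipliers in $[1,e^a]$ force $q_k\le e^{ak}q_0$. Thus $q_k\le p/e$ on $\{\ell>ak+1\}$, and $D_{\rm TV}(q_k,p)\ge(1-1/e)\,p(\ell>ak+1)$. ∎
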